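# Throughput–fairness tradeoffs of saturated random access with hidden terminals or multipacket reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Weber found the throughput–fairness tradeoff of $n$ saturated Aloha users who cannot hear one another and whose receiver decodes one packet at a time. We remove each restriction in turn, keeping saturated users, fixed access parameters and a common receiver.

First, let each user sense at most $d$ others, perfectly and instantly, along an arbitrary graph. Suppose that $n/(d+1)\ge2$ is an integer and that the active users form a Markov field on the graph, as in idealized CSMA. Then the best tradeoff over all graphs is exactly that of Aloha with $n/(d+1)$ users, for Jain's index and for $\alpha$-fairness with every $\alpha\ge1$. For arbitrary independent backoff distributions on any graph, a throughput $\theta\in(1/\mathrm e,2/\mathrm e]$ requires the senders of two random delivered packets to be within sensing range with probability at least $2(\mathrm e\theta-1)/(\mathrm e\theta)^2$. This bound is asymptotically sharp for $\theta\le \mathrm e^{-1}+\mathrm e^{-2}$.

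Second, consider Aloha on any symmetric channel whose success probability is nonincreasing and log-concave in the number of interferers. For $\alpha\ge1$, in every $\alpha$-fair optimum under a throughput requirement, the users who do not always transmit share one contention probability, with at most one exception.

## I. Introduction

We ask how much throughput $n$ backlogged users must give up in order to share a receiver fairly by random access. One user alone can fill the channel, while many Aloha users with equal rates fill only about $1/\mathrm e$ of it. Xie and Weber [1] determined the curve between these points, for Jain's index and for $\alpha$-fair utility with $\alpha\ge1$. They presented Aloha as the first case of a broader question, the tradeoff under more elaborate protocols.

Two features separate practical systems from that case. Transmitters use carrier sense multiple access (CSMA), but each hears only some of its competitors, and the rest are *hidden* from it. Receivers can often decode several packets at once. The analysis in [1] relies on symmetry among the users and on the known boundary of the Aloha rate region. Hidden terminals destroy the symmetry, and both features change the boundary.

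Our main finding is that the Aloha curves also govern carrier sensing. Hearing $d$ other users multiplies by $d+1$ the number of users that can be served at a given throughput. For idealized CSMA on the best sensing graph this holds exactly, under both fairness measures, when $d+1$ divides $n$. Under Jain's index, no choice of graph and independent backoff distributions gains as many as $2(d+1)$ further users.

As in [1], rates are those of saturated queues and parameters are fixed. Sensing is ideal and takes no channel time. We do not settle whether the saturated Aloha region equals the queueing stability region, nor do we treat adaptive protocols.

### A. Related work

The two fairness measures come from [3] and [4]. Tobagi and Kleinrock [5] introduced the hidden terminal model with a common receiver, and analyzed in particular populations made of mutually hidden groups. The product-form model of idealized CSMA is due to Boorstyn et al. [6], with a slotted version in [7]. Hidden nodes and fairness in line networks are studied in [8], [9]. Sun, Lin and Zhou [10] characterize throughput for given sensing and interference graphs, and [11] optimizes a common backoff distribution when nobody is hidden. Multipacket reception was modeled in [12], and its rate region is studied in [13]. We know of no earlier sharp throughput–fairness bound over all sensing graphs, and of no earlier description of the constrained $\alpha$-fair optimum for a general class of reception models.

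Several of our tools are borrowed.

- The clique density theorem was conjectured by Lovász and Simonovits and proved by Reiher [16], after Razborov [14] and Nikiforov [15]. Theorem 1 is a short deduction from it. The new step is to recognize the Jain curve of [1] as an instance of that theorem.
- Proposition 1 extends the polynomial membership test for Aloha in [2].
- Proposition 2 strengthens the bounded-degree case of an inequality of Lee and Seo [18], which extends [17].
- Proposition 4 uses the separability of weighted log rates in Aloha, as in [19].
- Lemma 1 is a Chebyshev system argument [20], and the three-user variation in Theorem 6 is in the spirit of the equal variable method [21].

### B. Outline and contributions

Section II gives the models, and Section III gives properties of the rate regions. Sections IV and V treat Jain's fairness and $\alpha$-fairness, and Section VI concludes. Longer proofs are in three appendices after the references. Table I lists the six theorems.

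**Table I. Summary of results**

| Theorem | Model | Result |
|---|---|---|
| 1 | Markov protocols | Exact Jain tradeoff over all graphs, when $d+1$ divides $n$ |
| 2 | Exponential backoff | Jain bound, attained by regular graphs |
| 3 | General backoff | Bound for every graph, asymptotically sharp for $\mathrm e^{-1}<\theta\le\mathrm e^{-1}+\mathrm e^{-2}$ |
| 4 | Markov protocols | Exact $\alpha$-fair tradeoff and optimal graph, when $\alpha\ge1$ and $d+1$ divides $n$ |
| 5 | General backoff | Exact unconstrained proportional fair optimum, for even $n\ge4$ and $1\le d\le n/2$ |
| 6 | Log-concave reception | Form of every $\alpha$-fair optimum, for $\alpha\ge1$ |

## II. Model and problem statement

### A. General notation

Write $[n]=\{1,\dots,n\}$. Vector inequalities are componentwise, and $e_r$ is the elementary symmetric polynomial of degree $r$.

The *sensing graph* $G$ is a simple graph on $[n]$, with $i\sim j$ when $i$ and $j$ hear each other. The set $N[i]$ consists of $i$ and its neighbors. Throughout, $G$ has maximum degree at most $d$, and
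$$k=d+1 .$$
The *independence polynomial* of $G$ is $Z_G(\mathbf y)=\sum_I\prod_{i\in I}y_i$, summed over all independent sets $I$, including the empty set.

### B. Three classes of carrier sensing protocols

All users send to one receiver over a collision channel. The rate of a user is the probability that it is the only one transmitting. The *region* of a class of protocols consists of all $\mathbf x\ge\mathbf 0$ dominated by the rate vector of some protocol in the class.

**Markov protocols** (region $\Lambda^{\rm M}_G$). The stationary law $P$ of the set of active users has $P(\emptyset)>0$. The conditional probability that $i$ is active, given all other users, depends only on the neighbors of $i$. The main example is idealized CSMA [6], [7], where
$$P(I)=\frac{\prod_{i\in I}r_i}{Z_G(\mathbf r)}\quad\text{for independent sets } I. \tag{1}$$
Here a long transmission is regarded as a train of separately decoded packets.

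**Exponential backoff** (region $\Lambda^{\rm E}_G$). Before each slot, user $i$ starts an independent exponential timer of rate $g_i\ge0$. It transmits if the timer expires within a contention window, normalized to length one, and no neighbor has started earlier. With $D_i=\sum_{j\in N[i]}g_j$, its rate is
$$\int_0^1 g_i\mathrm e^{-D_it}\,\mathrm dt\prod_{j\notin N[i]}\mathrm e^{-g_j}
=g_i\,\frac{\mathrm e^{D_i}-1}{D_i}\,\mathrm e^{-\sum_jg_j}. \tag{2}$$
Ratios of this kind are extended to zero by continuity.

**General backoff** (region $\Lambda^{\rm B}_G$). User $i$ draws $B_i\in[M]\cup\{\infty\}$ from a distribution of its own, independently of the others. It starts transmitting in minislot $B_i$ unless $B_i=\infty$ or a neighbor has started earlier. It therefore succeeds exactly when $B_i$ is finite, $B_i<B_j$ for all $j\sim i$, and $B_j=\infty$ for all $j\notin N[i]$. We allow every $M$ and take the closure of the region. This class includes priority schemes and, as a limit, exponential backoff.

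Without edges, these protocols reduce to slotted Aloha. We write $\Lambda_m$ for the region of $m$ Aloha users with contention probabilities in $[0,1)$.

### C. Multipacket reception

In this model there is no sensing, and user $i$ transmits independently with probability $p_i\in[0,1]$. A packet sent together with $j$ others is received with probability $f(j)$. Thus
$$x_i(\mathbf p)=p_i\,\mathbb E f(Y_{-i}), \tag{3}$$
where $Y_{-i}$ counts the transmitters other than $i$.

We call the channel *log-concave* if $f$ is nonincreasing and $f(j)^2\ge f(j-1)f(j+1)$. Examples are $K$-packet reception, $f(j)=\mathbf 1\{j<K\}$, and symmetric Rayleigh capture, $f(j)=c\rho^j$.

### D. Throughput, fairness and audibility

The throughput is $T(\mathbf x)=\sum_ix_i$, and the *shares* are $s_i=x_i/T(\mathbf x)$. The fairness measures are
$$F_J(\mathbf x)=\frac1{n\sum_is_i^2},\qquad F_\alpha(\mathbf x)=\sum_iU_\alpha(x_i),$$
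where $U_1=\log$ and $U_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha>1$. We regard $nF_J$ as the effective number of users served. The problem is to maximize fairness subject to $T(\mathbf x)\ge\theta$.

Define the *audibility*
$$\kappa=\sum_i\sum_{j\in N[i]}s_is_j .$$
It is the probability that the senders of two independently chosen delivered packets coincide or hear each other. For equal rates, $\kappa=(\bar d+1)/n$, where $\bar d$ is the average degree. In general, $2s_is_j\le s_i^2+s_j^2$ gives
$$nF_J(\mathbf x)\le k/\kappa . \tag{4}$$

### E. The Aloha curves

Let $F_J^*(\theta;m)$ and $F_\alpha^*(\theta;m)$ be the maximum fairness over $\Lambda_m$ subject to $T\ge\theta$. For real $t>1$ put $\theta_t=(1-1/t)^{t-1}$, and put $\theta_1=1$. We use these facts from [1].

- For $\theta\in(1/\mathrm e,1)$, the number $\nu(\theta)=mF_J^*(\theta;m)$ is the same for all $m$ with $\theta_m\le\theta$. It is continuous and strictly decreasing in $\theta$. For integers $t\ge2$ it satisfies $\nu(\theta_t)=t$, and it has corners at these points.
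- For $\alpha\ge1$ and $\theta>\theta_m$, the $\alpha$-fair optimum has one large rate and $m-1$ equal small rates. For $\theta\le\theta_m$ all its rates equal $\theta_m/m$.

Let $\tau(\theta)$ be the inverse of the decreasing function $t\mapsto\theta_t$. This smooth curve appears in [1] as an interpolation of the corners of $\nu$.

## III. Properties of the rate regions

The four results of this section are proved in Appendix A.

### A. Markov protocols and exponential backoff

**Proposition 1.** *A vector $\mathbf x\ge\mathbf 0$ lies in $\Lambda^{\rm M}_G$ if and only if $Z_G(u\mathbf x)\le u$ for some $u>0$. In particular, $\mathbf x\in\Lambda_m$ if and only if $\prod_i(1+ux_i)\le u$ for some $u>0$.*

**Remark 1.** If $G$ consists of $m$ disjoint cliques $C$ of size $k$, then $Z_G(\mathbf y)=\prod_C(1+\sum_{i\in C}y_i)$. Dividing each rate of a vector in $\Lambda_m$ equally within a clique therefore gives a vector in $\Lambda_G^{\rm M}$. Throughput and Jain's index are unchanged.

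**Proposition 2.** *If $n\ge k$ and $y_1\ge\dots\ge y_n\ge0$, then*
$$Z_G(\mathbf y)\ge\Big(1+\sum_{i\le k}y_i\Big)\prod_{i>k}(1+ky_i)^{1/k}. \tag{5}$$

The inequality of [18] implies the weaker bound $\prod_i(1+ky_i)^{1/k}$. That bound loses too much when fewer than $k$ users carry most of the traffic, a case the $\alpha$-fair problem must handle. The weaker bound does have an analogue for exponential backoff.

**Proposition 3.** *If $\mathbf x\in\Lambda^{\rm E}_G$, then $\prod_i(1+kux_i)^{1/k}\le u$ for some $u>0$.*

### B. General backoff

Fix a protocol with $M$ minislots. Call a pair $v=(b,i)\in[M]\times[n]$ a *turn* of user $i$, and order the turns lexicographically. Write $w\prec v$ if $w$ is earlier than $v$ and their users coincide or are neighbors.

Let $\mathbf x$ be dominated by the protocol's rates. Write $x_i=\sum_bx_{(b,i)}$, where $x_{(b,i)}\ge0$ is at most the probability that $B_i=b$ and $i$ succeeds. Put $h(z)=-\log(1-z)$.

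**Proposition 4.** *Let $\mathbf q$ be a probability vector on the turns, with $q_v=0$ whenever $x_v=0$, and let $c_v=\sum_{w\prec v}q_w$. Then*
$$\sum_vq_v\log\frac{x_v}{q_v}\le-1+\sum_v\int_{c_v}^{c_v+q_v}h(z)\,\mathrm dz . \tag{6}$$

## IV. Jain fairness tradeoff

### A. Preliminary results

For a graph $H$ on $[n]$ and a probability vector $\mathbf s$, let $K_r(H,\mathbf s)$ be the sum of $\prod_{i\in I}s_i$ over the $r$-vertex cliques $I$ of $H$.

**Clique density theorem** (Reiher [16, Thm. 5.1]). *Let $\boldsymbol\sigma$ be the probability vector whose entries are all equal, except possibly for one smaller entry, and which satisfies $e_2(\boldsymbol\sigma)=K_2(H,\mathbf s)$. Then $K_r(H,\mathbf s)\ge e_r(\boldsymbol\sigma)$ for every $r$.*

The Jain-optimal Aloha rates in [1] have the same shape as $\boldsymbol\sigma$. The next proof explains why.

### B. Main results

**Theorem 1 (Markov protocols).** *Let $\theta\in(1/\mathrm e,1)$. If $\mathbf x\in\Lambda^{\rm M}_G$ and $T(\mathbf x)\ge\theta$, then*
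$$1/\kappa\le\nu(\theta),\qquad\text{and hence}\qquad nF_J(\mathbf x)\le k\,\nu(\theta).$$
*If $n=km$ for an integer $m\ge2$, then for every $\theta\in(0,1)$ the largest Jain index over all graphs of maximum degree at most $d$ and all Markov protocols is $F_J^*(\theta;m)$. It is attained by $m$ disjoint cliques.*

*Proof.* Apply the clique density theorem to the complement $H$ of $G$ and the shares $\mathbf s$. Since $K_2(H,\mathbf s)=(1-\kappa)/2$, we have $\sum_j\sigma_j^2=\kappa$. Write $T=T(\mathbf x)$ and take $u$ from Proposition 1. Then
$$u\ge Z_G(uT\mathbf s)=\sum_r(uT)^rK_r(H,\mathbf s)\ge\prod_j(1+uT\sigma_j).$$
So $T\boldsymbol\sigma$, padded with zeros, lies in $\Lambda_{m'}$ for every large $m'$. Its Jain index is $1/(m'\kappa)$, whence $1/\kappa\le m'F_J^*(\theta;m')=\nu(\theta)$. Now use (4).

For $n=km$, this gives $F_J\le F_J^*(\theta;m)$ when $\theta\ge\theta_m$. For smaller $\theta$ the right side equals one. Remark 1 gives attainment. ∎

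With exponential backoff, the smooth interpolation in [1] takes the place of $\nu$.

**Theorem 2 (Exponential backoff).** *Let $\theta\in(1/\mathrm e,1)$. If $\mathbf x\in\Lambda^{\rm E}_G$ and $T(\mathbf x)\ge\theta$, then*
$$nF_J(\mathbf x)\le k\,\tau(\theta).$$
*For each integer $n'$ with $k<n'\le n$ and $n'd$ even, equality is attained at $\theta=\theta_{n'/k}$ by any $d$-regular graph on $n'$ of the users, the others being isolated and silent.*

The proof is in Appendix B. For arbitrary backoff distributions, define
$$\omega(\theta)=\frac{(\mathrm e\theta)^2}{2(\mathrm e\theta-1)}\quad\text{for }\frac1{\mathrm e}<\theta\le\frac2{\mathrm e},\qquad\omega(\theta)=2\quad\text{for }\theta>\frac2{\mathrm e}.$$

**Theorem 3 (General backoff).** *Let $\theta\in(1/\mathrm e,1)$. If $\mathbf x\in\Lambda^{\rm B}_G$ and $T(\mathbf x)\ge\theta$, then*
$$1/\kappa\le\omega(\theta),\qquad\text{and hence}\qquad nF_J(\mathbf x)\le k\,\omega(\theta).$$
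*The first bound is asymptotically sharp for $\theta\le\mathrm e^{-1}+\mathrm e^{-2}\approx0.503$. That is, there are graphs and protocols with $T\to\theta$, $F_J\to1$ and $1/\kappa\to\omega(\theta)$ as $n\to\infty$.*

The proof is in Appendix B. The graphs that achieve the bound are complete bipartite, with one side given priority over the other.

### C. Properties of the tradeoff

**Proposition 5.** *On $(1/\mathrm e,1)$ we have $\nu\le\tau<\nu+1$ and $\omega\le\tau+1$.*

The proof is in Appendix B. Thus every general backoff protocol satisfies $nF_J<k\,\nu(\theta)+2k$.

For example, $\nu(1/2)=\tau(1/2)=2$ and $\omega(1/2)\approx2.57$. To reach throughput $1/2$ with equal rates under a Markov protocol, the average user must hear at least half of the population, counting itself. Under general backoff it must hear more than $38.8\%$.

## V. $\alpha$-fair utility maximization

### A. Preliminary results

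The following comparison is proved in Appendix C.

**Lemma 1.** *Let $\alpha\ge1$, $u>0$, $m\ge2$ and $0<\ell\le L$. Suppose that $z_1,\dots,z_{km}\in(0,L]$ satisfy*
$$\frac1k\sum_iz_i=L+(m-1)\ell,\qquad\frac1k\sum_iU_\alpha(z_i)=U_\alpha(L)+(m-1)U_\alpha(\ell). \tag{7}$$
*Then $\prod_i(1+uz_i)^{1/k}\ge(1+uL)(1+u\ell)^{m-1}$.*

### B. Main results

**Theorem 4 (Markov protocols).** *Let $\alpha\ge1$, $\theta\in(0,1)$, and $n=km$ for an integer $m\ge2$. If $\mathbf x\in\Lambda^{\rm M}_G$ and $T(\mathbf x)\ge\theta$, then*
$$F_\alpha(k\mathbf x)\le k\,F_\alpha^*(\theta;m).$$
*Equality is attained when $G$ consists of $m$ disjoint cliques of size $k$ and each optimal Aloha rate is divided equally within a clique. No other graph attains equality.*

Since $F_\alpha(k\mathbf x)$ is an increasing affine function of $F_\alpha(\mathbf x)$, this determines the whole tradeoff. The mutually hidden groups of [5] are thus the unique best topology for Markov protocols. Priorities change the answer.

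**Theorem 5 (General backoff).** *Let $1\le d\le n-2$. Every $\mathbf x\in\Lambda^{\rm B}_G$ satisfies*
$$\sum_i\log x_i\le\frac n2\log\frac{\theta_n\,\theta_{n-d}}{n(n-d)} .$$
*If $n$ is even and $d\le n/2$, equality is attained on every $d$-regular bipartite graph. Users on one side choose minislot 1 with probability $1/n$, users on the other side choose minislot 2 with probability $1/(n-d)$, and otherwise they stay silent.*

We now replace carrier sensing by a more capable receiver.

**Theorem 6 (Multipacket reception).** *Let the channel be log-concave and let $\alpha\ge1$. Suppose that some control has positive rates and throughput at least $\theta$. Then the maximum of $F_\alpha(\mathbf x(\mathbf p))$ subject to $T(\mathbf x(\mathbf p))\ge\theta$ is attained. Up to permutation, every maximizer has the form*
$$\mathbf p=(1,\dots,1,\,p_l,\,p_s,\dots,p_s),\qquad0<p_s\le p_l\le1, \tag{8}$$
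*where either block may be empty.*

The three proofs are in Appendix C.

### C. Properties of the optimal controls

**Remark 2.** Let $n=km$ with $m\ge2$ and $d\ge2$. By (15), the bound of Theorem 5 on $\frac1n\sum_i\log(nx_i)$ is the mean of $-1+n\int_{j/n}^{(j+1)/n}h$ over $j\in\{0,d\}$. The best Markov value, $\log\theta_m$, is the mean of the same expression over $j\in\{0,\dots,d\}$. Since $h$ is strictly convex, for even $n$ two priority classes on a bipartite graph strictly outperform every Markov protocol.

**Remark 3.** Theorem 6 reduces a nonconvex problem in $n$ variables to two variables and one integer. For $K$-packet reception with $n>K$, at most $K-1$ users always transmit, since otherwise some rate is zero. The case $K=1$ recovers the structure found in [1].

The block of ones is needed when $K\ge2$. As $\theta\uparrow K$, exactly $K$ of the probabilities must approach one and the rest zero, so (8) forces $K-1$ of them to equal one.

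## VI. Conclusion

For saturated users, the Aloha tradeoffs are also the best possible tradeoffs of Markov carrier sensing protocols, with cliques of $d+1$ users in place of single users. Under Jain's index, arbitrary backoff distributions gain less than two further cliques. The structure of the $\alpha$-fair optimum extends to all log-concave reception models once users who always transmit are allowed.

We have not determined the sharp audibility bound above throughput $\mathrm e^{-1}+\mathrm e^{-2}$, or the exact Jain tradeoff of general backoff at a given degree. The throughput-constrained $\alpha$-fair tradeoff of the two backoff classes and the Jain tradeoff under multipacket reception also remain open.

## Appendix A. Proofs from Section III

### A. Proof of Proposition 1

If $Z_G(u\mathbf x)\le u$, then (1) with $\mathbf r=u\mathbf x$ has rates $u\mathbf x/Z_G(u\mathbf x)\ge\mathbf x$.

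Conversely, let the rates of a Markov protocol $P$ dominate $\mathbf x$. Put $u=1/P(\emptyset)$ and $r_i=uP(\{i\})\ge ux_i$. We show by induction on $|I|$ that $uP(I)\ge\prod_{i\in I}r_i$ for every independent set $I$.

Take $i\in I$. If $P(I\setminus\{i\})=0$, the product is zero by the induction hypothesis. Otherwise, since $I$ contains no neighbor of $i$, the Markov property gives $P(I)/P(I\setminus\{i\})=P(\{i\})/P(\emptyset)=r_i$. Summing over $I$ yields $Z_G(u\mathbf x)\le Z_G(\mathbf r)\le u$. ∎

### B. Proof of Proposition 2

Put $\Pi(\mathbf y)=\prod_i(1+ky_i)^{1/k}$ and $y^c_i=\min(y_i,c)$. For completeness, we first prove $Z_G\ge\Pi$ for all graphs of maximum degree at most $d$, by induction on the number of vertices. Since $|N[i]|\le k$, the induction hypothesis gives
$$\frac{\partial Z_G}{\partial y_i}(\mathbf y^c)=Z_{G-N[i]}(\mathbf y^c)\ge\frac{\Pi(\mathbf y^c)}{1+kc}. \tag{9}$$
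Summing over the $i$ with $y_i>c$ gives $\frac{\mathrm d}{\mathrm dc}Z_G(\mathbf y^c)\ge\frac{\mathrm d}{\mathrm dc}\Pi(\mathbf y^c)$ for all but finitely many $c$. Both functions equal one at $c=0$, so $Z_G(\mathbf y)\ge\Pi(\mathbf y)$.

Now take $c=y_k$. The coefficients of $Z_G$ are nonnegative, so (9) gives
$$Z_G(\mathbf y)\ge Z_G(\mathbf y^c)+\sum_{i\le k}(y_i-c)\frac{\partial Z_G}{\partial y_i}(\mathbf y^c)\ge\Pi(\mathbf y^c)\,\frac{1+\sum_{i\le k}y_i}{1+kc}.$$
This is (5). ∎

### C. Proof of Proposition 3

Let $W_{ij}=1/k$ for $i\sim j$, let $W_{ii}=1-\deg(i)/k\ge1/k$, and let all other entries be zero. Then $W$ is doubly stochastic. Put $\mathbf a=k\mathbf g$ and $\mathbf b=W\mathbf a$, so that $b_i\ge D_i$.

Let $\eta(z)=(1-\mathrm e^{-z})/z$ and $\psi(z)=\int_0^z\eta$. The function $\psi$ is concave because $\eta$ decreases. The function $\mathrm e^\psi$ is convex because
$$\eta'(z)+\eta(z)^2=\mathrm e^{-z}(z-1+\mathrm e^{-z})/z^2\ge0 .$$

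Take $u=\exp\sum_jg_j$. We use (2), the monotonicity of $(\mathrm e^z-1)/z$, and the tangent to $\mathrm e^\psi$ at $b_i$:
$$1+kux_i\le1+a_i\frac{\mathrm e^{b_i}-1}{b_i}=\mathrm e^{b_i}\big[1+(a_i-b_i)\eta(b_i)\big]\le\mathrm e^{b_i+\psi(a_i)-\psi(b_i)}.$$
Double stochasticity gives $\sum_ib_i=\sum_ia_i=k\log u$ and, by concavity, $\sum_i\psi(b_i)\ge\sum_i\psi(a_i)$. Multiplying over $i$ proves the claim. ∎

### D. Proof of Proposition 4

For $v=(b,i)$ let $p_v=\Pr(B_i=b\mid B_i\ge b)$, taken as zero if undefined. The probability that $B_i=b$ and $i$ succeeds is
$$\Pr(B_i=b)\prod_{j\sim i}\Pr(B_j>b)\prod_{j\notin N[i]}\Pr(B_j=\infty).$$
Hence $x_v\le p_v\prod_w(1-p_w)$, where $w$ runs over all turns $w\ne v$ for which $v\prec w$ fails. Taking logarithms and collecting terms,
$$\sum_vq_v\log x_v\le\sum_v\big[q_v\log p_v+(1-c_v-q_v)\log(1-p_v)\big].$$
If $q_v=0$, the bracket is at most zero. Otherwise it is largest at $p_v=q_v/(1-c_v)$, where it equals $q_v\log q_v-q_v+\int_{c_v}^{c_v+q_v}h$. Summing gives (6). ∎

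## Appendix B. Proofs from Section IV

### A. Proof of Theorem 2

Let $t=nF_J(\mathbf x)/k=1/(k\sum_is_i^2)$. We may assume $t>1$. Take $u$ from Proposition 3 and put $v=uT(\mathbf x)$.

The function $\phi(z)=\log(1+z)/z=\int_0^1(1+\xi z)^{-1}\mathrm d\xi$ is convex. By Jensen's inequality,
$$\log u\ge v\sum_is_i\,\phi(kvs_i)\ge v\,\phi(v/t)=t\log(1+v/t).$$
Hence $\theta\le v/u\le v(1+v/t)^{-t}$. The last expression is largest at $v=t/(t-1)$, where it equals $\theta_t$. So $t\le\tau(\theta)$.

For equality, put $t=n'/k$ and give the $n'$ users the common timer rate $g$ with $\mathrm e^{-kg}=1-1/t$. By (2), their rates are equal and sum to $t(\mathrm e^{kg}-1)\mathrm e^{-tkg}=\theta_t$. ∎

### B. Proof of Theorem 3

**The bound.** It suffices to treat $\theta\le2/\mathrm e$ and, by continuity, protocols with finitely many minislots. Write $T=T(\mathbf x)$ and $s_v=x_v/T$. For $u\ge0$, define weights recursively along the order of the turns:
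$$c_v=\sum_{w\prec v}q_w,\qquad q_v=(1-c_v)^+\,(1-\mathrm e^{-us_v}).$$
Then
$$us_v(1-c_v)-\tfrac12u^2s_v^2\le q_v\le us_v .$$
The upper bound gives $c_v\le u\sum_{w\prec v}s_w$. Summing the lower bound, we obtain
$$\sum_vq_v\ge u-u^2\Big(\sum_v\sum_{w\prec v}s_vs_w+\frac12\sum_vs_v^2\Big)=u-\frac{\kappa u^2}2. \tag{10}$$

Suppose that $1/\kappa>\omega(\theta)$. Then the right side of (10) exceeds one at $u=\mathrm e\theta$. The left side is continuous in $u$ and vanishes at $u=0$. So $\mathbf q$ is a probability vector for some $u\in(0,\mathrm e\theta)$, which we now fix.

If $q_v>0$, its definition gives $\int_{c_v}^{c_v+q_v}(1-z)^{-1}\mathrm dz=us_v$. By concavity of the logarithm,
$$\int_{c_v}^{c_v+q_v}h(z)\,\mathrm dz\le q_v\log\frac{us_v}{q_v}.$$
Substituting this into (6) and using $x_v=Ts_v$ gives $\log(T/u)\le-1$. Thus $T\le u/\mathrm e<\theta$, a contradiction. The bound on $F_J$ follows from (4).

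**Sharpness.** Let $w=\mathrm e\theta-1\in(0,1/\mathrm e]$, and choose $g\in(0,1]$ with $g\mathrm e^{-g}=w$. Take the complete bipartite graph with sides of sizes $n_1,n_2\to\infty$, where $n_2/n_1\to w$. Users on the first side choose minislot 1 with probability $1/n_1$. Users on the second side choose minislot 2 with probability $g/n_2$. Otherwise they stay silent.

The throughputs of the two sides tend to $1/\mathrm e$ and $w/\mathrm e$. Hence $T\to\theta$, $F_J\to1$, and $\kappa\to2w/(1+w)^2=1/\omega(\theta)$. ∎

### C. Proof of Proposition 5

For $d=0$, exponential backoff is Aloha with $p_i=1-\mathrm e^{-g_i}$, so Theorem 2 gives $\nu\le\tau$. For integers $t\ge2$, both functions equal $t$ at $\theta_t$ and lie in $(t-1,t)$ on $(\theta_t,\theta_{t-1})$. Hence $\tau<\nu+1$.

The bound $\omega\le\tau+1$ is clear for $\theta\ge2/\mathrm e$. Otherwise put $w=\mathrm e\theta-1\in(0,1)$ and $v=2w/(1+w^2)$, so that $\omega(\theta)-1=1/v$. We must show $\theta_{1/v}\ge\theta$, that is,
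$$\sum_{j\ge1}\frac{v^j}{j(j+1)}\ge\log(1+w). \tag{11}$$
We have $v/2\ge w-w^2/2$. We also have $v^2/6+v^3/12\ge w^2/5$, using $v\ge w$ if $w\ge1/2$ and $v\ge8w/5$ otherwise. So the left side of (11) is at least $w-0.3w^2$. Finally,
$$\frac{w-\log(1+w)}{w^2}=\int_0^1\frac{z\,\mathrm dz}{1+wz}\ge1-\log2>0.3 .\qquad∎$$

## Appendix C. Proofs from Section V

### A. Proof of Lemma 1

If $\ell=L$, then every $z_i$ equals $L$. Otherwise, strict concavity of $U_\alpha$ lets us choose $a,b,c$ such that
$$R(z)=\log(1+uz)-a-bz-c\,U_\alpha(z)$$
satisfies $R(\ell)=R'(\ell)=R(L)=0$. By Rolle's theorem, $R'(\xi)=0$ for some $\xi\in(\ell,L)$. Moreover,
$$z^{\alpha+1}R''(z)=c\alpha-z^{\alpha-1}\Big(\frac{uz}{1+uz}\Big)^2$$
is strictly decreasing. Thus $R'$ first increases and then decreases. It is negative on $(0,\ell)$, positive on $(\ell,\xi)$, and negative afterwards.

It follows that $R\ge0$ on $(0,L]$. Hence $\frac1k\sum_iR(z_i)\ge0=R(L)+(m-1)R(\ell)$, and the terms in $a,b,c$ cancel by (7). ∎

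### B. Proof of Theorem 4

We may assume $x_1\ge\dots\ge x_n>0$. Let $T=T(\mathbf x)$ and $A=\sum_{i\le k}x_i\ge T/m$. Put $z_i=A$ for $i\le k$ and $z_i=kx_i$ for $i>k$. Then $z_i\le A$ for all $i$, and $\frac1k\sum_iz_i=T$.

The function
$$\Phi(y)=U_\alpha(y)+(m-1)U_\alpha\Big(\frac{T-y}{m-1}\Big)$$
decreases strictly and continuously to $-\infty$ on $[T/m,T)$. Two applications of Jensen's inequality give
$$\tfrac1kF_\alpha(k\mathbf x)\le\tfrac1kF_\alpha(\mathbf z)\le\Phi(A). \tag{12}$$
So there is an $L\in[A,T)$ with $\Phi(L)=\frac1kF_\alpha(\mathbf z)$. With $\ell=(T-L)/(m-1)$, the hypotheses of Lemma 1 hold. Propositions 1 and 2 and that lemma give, for some $u>0$,
$$u\ge Z_G(u\mathbf x)\ge\prod_i(1+uz_i)^{1/k}\ge(1+uL)(1+u\ell)^{m-1}. \tag{13}$$
Thus $(L,\ell,\dots,\ell)\in\Lambda_m$, with throughput $T\ge\theta$. Therefore $\frac1kF_\alpha(k\mathbf x)\le\Phi(L)\le F_\alpha^*(\theta;m)$. Remark 1 gives attainment.

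Now suppose that equality holds. Strict concavity in (12) gives $\mathbf z=k\mathbf x$. Equality also holds throughout (13), since otherwise the optimal Aloha vector $(L,\ell,\dots,\ell)$ could be scaled up. Hence $Z_G(u\mathbf x)=\prod_i(1+kux_i)^{1/k}$.

Lee and Seo [18, Thm. 1.1] show that $Z_G(\mathbf y)\ge\prod_i(1+k_iy_i)^{1/k_i}$, where $k_i=|N[i]|$. For positive $\mathbf y$, their equality case requires every component of $G$ to be a clique. Since $(1+jy)^{1/j}$ is strictly decreasing in $j$, every $k_i$ equals $k$ and every component is a clique. ∎

### C. Proof of Theorem 5

We may assume finitely many minislots and positive rates. In Proposition 4 take $q_v=x_v/(nx_i)$ for each turn $v$ of user $i$.

Go through the turns in order. During a turn $v$ of user $i$, raise a variable $t_i$ continuously by $q_v$. Each $t_i$ moves from $0$ to $1/n$, and (6) becomes
$$\frac1n\sum_i\log(nx_i)\le-1+\sum_i\int h\Big(t_i+\sum_{j\sim i}t_j\Big)\mathrm dt_i . \tag{14}$$
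Give each user dummy neighbors with $t_j\equiv0$ until it has exactly $d$ neighbors. By convexity, the integrand is at most $\frac1d\sum_{j\sim i}h(t_i+d\,t_j)$.

A real edge then contributes $I/d$, where
$$I=\int h(a+d\,b)\,\mathrm da+h(b+d\,a)\,\mathrm db$$
along a nondecreasing path from $(0,0)$ to $(1/n,1/n)$. Let $I^*=\int_0^{1/n}[h(z)+h(z+d/n)]\,\mathrm dz$ be the value for the path through the corner $(1/n,0)$. Let $\mathcal R$ be the region between the two paths. By Green's theorem,
$$I^*-I=d\iint_{\mathcal R}\big[h'(b+d\,a)-h'(a+d\,b)\big]\,\mathrm da\,\mathrm db .$$
The integrand is antisymmetric in $(a,b)$ and nonnegative for $a\ge b$. If $(a,b)\in\mathcal R$ and $a<b$, then $(b,a)\in\mathcal R$, because $\mathcal R$ is closed under moving right and down within the square. Hence $I\le I^*$.

A dummy neighbor contributes $\frac1d\int_0^{1/n}h\le I^*/(2d)$. So the sum on the right of (14) is at most $nI^*/2$. Direct integration gives
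$$-1+n\int_{j/n}^{(j+1)/n}h(z)\,\mathrm dz=\log\frac{n\,\theta_{n-j}}{n-j}, \tag{15}$$
and the cases $j=0$ and $j=d$ yield the bound.

For the stated protocol, the rates on the two sides are
$$\frac1n\Big(1-\frac1n\Big)^{n/2-1}\Big(1-\frac1{n-d}\Big)^{n/2-d}\quad\text{and}\quad\frac1{n-d}\Big(1-\frac1n\Big)^{n/2}\Big(1-\frac1{n-d}\Big)^{n/2-1}.$$
Their product is $\theta_n\theta_{n-d}/(n(n-d))$. ∎

### D. Proof of Theorem 6

The objective is upper semicontinuous on a compact set and is finite somewhere. So a maximizer exists, and every maximizer has positive rates. If a maximizer is not of the form (8), it has three users with
$$0<p_1<p_2\le p_3<1 .$$
We hold the other controls fixed and derive a contradiction. Write $e_r=e_r(p_1,p_2,p_3)$.

**Step 1: the three users see a shifted collision channel.** If a nonnegative sequence $(a_l)$ is nonincreasing and log-concave, then so is $b_l=(1-p)a_l+pa_{l+1}$. Indeed,
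$$b_1^2-b_0b_2=(1-p)^2(a_1^2-a_0a_2)+p(1-p)(a_1a_2-a_0a_3)+p^2(a_2^2-a_1a_3)\ge0,$$
and the same computation applies at other indices.

Let $Y$ count the transmitters among users $4,\dots,n$. Then $S_l=\mathbb Ef(Y+l)$ is nonincreasing and log-concave, and $S_0>0$. Put
$$\beta=1-S_1/S_0\in[0,1],\qquad\delta=(S_1^2-S_0S_2)/S_0\ge0 .$$
Expanding (3) gives, for $i\le3$,
$$x_i=S_0X_i-\delta e_3,\qquad X_i=p_i\prod_{j\le3,\ j\ne i}(1-\beta p_j). \tag{16}$$

**Step 2: the other users.** Fix $j>3$. Let $H_l=\mathbb Ef(Y'+l)$, where $Y'$ omits user $j$ from $Y$. Then
$$x_j=p_j(H_0-\gamma_1e_1+\gamma_2e_2-\gamma_3e_3), \tag{17}$$
where $\gamma_1=H_0-H_1\ge0$, $\gamma_2=H_0-2H_1+H_2$ and $\gamma_3=H_0-3H_1+3H_2-H_3$.

The sequence $H_l$ is log-concave, so $\gamma_2\le\gamma_1^2/H_0$. Since $S_l=(1-p_j)H_l+p_jH_{l+1}$, log-concavity also gives $S_1/S_0\le H_1/H_0$. Therefore
$$\gamma_1\le\beta H_0,\qquad\gamma_2\le\beta\gamma_1 . \tag{18}$$

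**Step 3: two consequences of optimality.** First, $\beta$ and $\delta$ are not both zero. If they were, then $S_0=S_1=S_2$. For each $j>3$, since $p_j>0$, this forces $H_1=H_2=H_3$, and (18) gives $H_0=H_1$. Raising $p_1$ would then raise $x_1$ and change no other rate.

Second, $\beta e_1\le1$. Otherwise, move each $p_i$ with $i\le3$ at velocity $-p_i(1-\beta p_i)$. Each $\log X_i$ then increases at rate $\beta e_1-1>0$, while $e_3$ decreases. By (16) the three rates increase. No other rate decreases, because $f$ is nonincreasing.

**Step 4: a feasible variation.** Replace $(e_1,e_2,e_3)$ by $(e_1-2\beta\epsilon,\,e_2-\epsilon,\,e_3)$. The new controls are the roots of
$$\prod_{i\le3}(z-p_i)+\epsilon z(2\beta z-1).$$
For small $\epsilon>0$ these roots are real and lie in $(0,1)$. This is clear for simple roots. If $p_2=p_3$, the product is nonnegative near $p_2$, and the perturbation is negative there because $2\beta p_2<\beta e_1\le1$. So the double root splits into two real roots.

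By (17) and (18), each $x_j$ with $j>3$ changes by $\epsilon p_j(2\beta\gamma_1-\gamma_2)\ge0$.

Let $\rho=\prod_{i\le3}(1-\beta p_i)=1-\beta e_1+\beta^2e_2-\beta^3e_3>0$. The elementary symmetric functions of $(X_1,X_2,X_3)$ are
$$\hat e_1=e_1-2\beta e_2+3\beta^2e_3,\qquad\hat e_2=\rho\,(e_2-3\beta e_3),\qquad\hat e_3=\rho^2e_3 .$$
The first does not depend on $\epsilon$. Hence $x_1+x_2+x_3$ is unchanged, and the throughput constraint still holds.

**Step 5: the utility increases.** Since $\mathrm d\rho/\mathrm d\epsilon=\beta^2$, at $\epsilon=0$ we have
$$A:=-\frac{\mathrm d\hat e_2}{\mathrm d\epsilon}=1-\beta e_1+2\beta^3e_3>0,\qquad C:=\frac{\mathrm d\hat e_3}{\mathrm d\epsilon}=2\beta^2\rho\,e_3\ge0 .$$
Let $Q(z)=\prod_{i\le3}(z-X_i)$, so that $\partial Q/\partial\epsilon=-(Az+C)$. Let $V(z)=U_\alpha(S_0z-\delta e_3)$.

Take a contour around the $X_i$ inside the half-plane $\operatorname{Re}(S_0z-\delta e_3)>0$. Then $\sum_{i\le3}V(X_i)=\frac1{2\pi\mathrm i}\oint V\,Q'/Q\,\mathrm dz$. Differentiating and integrating by parts gives
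$$\frac{\mathrm d}{\mathrm d\epsilon}\sum_{i\le3}U_\alpha(x_i)=\frac1{2\pi\mathrm i}\oint\frac{(Az+C)V'(z)}{Q(z)}\,\mathrm dz .$$
This is the second divided difference of $(Az+C)V'(z)$ at $X_1,X_2,X_3$, with repeated points allowed. In terms of $\xi=S_0z-\delta e_3>0$,
$$(Az+C)V'(z)=A\,\xi^{1-\alpha}+(A\delta e_3+S_0C)\,\xi^{-\alpha}.$$
The first term is convex because $\alpha\ge1$. The second has a positive coefficient by Step 3, and hence a positive second derivative. So the divided difference is positive.

For small $\epsilon>0$ the variation is therefore feasible and strictly increases $F_\alpha$, which contradicts optimality. ∎
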